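# Zero-sum repeated games: A counting proof of the nonexistence of the asymptotic value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziliotto [*Ann. Probab.* **44** (2016) 1107–1133] refuted two conjectures of Mertens with a finite zero-sum game whose discounted value has no limit. In that game signals are public, actions and payoffs are observed, and the players move in turn. We give a short proof of this result that does not solve any game. It multiplies a bound on the number of turns of a player by a bound on the cost of one turn. It needs six states, two actions and two signals, and it treats the discounted value and the $n$-stage value together. A second, independent count recovers the limit points $1/2$ and $5/9$ of the original seven-state example.

## Notations

We write $\mathbb N:=\{0,1,2,\dots\}$ and $\mathbb N^*:=\mathbb N\setminus\{0\}$. A *power* of $\alpha$ is a number $\alpha^\ell$ with $\ell\in\mathbb N$.

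For a finite set $E$, $\Delta(E)$ is the set of probabilities on $E$. They are written as formal sums $\sum_e p_e\cdot e$.

The letter $i\in\{1,2\}$ stands for a player, and $j:=3-i$ for the opponent.

## Introduction

In a zero-sum repeated game, in the sense of Mertens, Sorin and Zamir (2015), two players with opposite interests act on a state that they observe only through signals. The sets of states, actions and signals are finite. Averaging the payoffs over $n$ stages gives a game with value $v_n$, and discounting them at rate $\lambda$ gives a game with value $v_\lambda$. Mertens (1987) made two predictions about these values.

**Conjecture 1.** The limits $\lim_{n\to\infty}v_n$ and $\lim_{\lambda\to0}v_\lambda$ always exist and are equal.

**Conjecture 2.** If Player 1 knows everything that Player 2 knows, both limits exist and equal the maxmin, the largest payoff that Player 1 can secure uniformly in long games.

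Convergence holds in many classes of games [see Aumann and Maschler (1995), Bewley and Kohlberg (1976), Mertens and Zamir (1971), Rosenberg, Solan and Vieille (2002)]. However, Ziliotto (2016a, Theorem 2.5) found a game in which both players have the same information and $(v_\lambda)$ diverges, so both conjectures are false. His game has seven states, two actions per player and two signals. The players move in turn and observe their payoffs.

The proofs of this fact that we know begin by solving the discounted game. Ziliotto passes to a stochastic game on beliefs and restricts it to pure stationary strategies. He computes their payoffs from the generating function of a waiting time, and then optimizes asymptotically [see also Solan and Ziliotto (2016)]. Sorin and Vigeral (2015) explain this example, and the compact-action example of Vigeral (2013), by coupling two exit-time problems. Renault and Ziliotto (2020) solve a six-state variant, whose discounted value can oscillate over almost all of $[0,1]$. Renault (2019) studies a compact-action variant through its Shapley equations. The divergence of $(v_n)$ then takes a further argument: estimates on the derivative of $v_\lambda$ in a larger game [Ziliotto (2016a), Section 3], or the Tauberian theorem of Ziliotto (2016b).

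The contribution of this paper is a proof that needs none of these steps. The examples are not new. The mechanism, in which a player waits in order to lower the risk of handing over control, is Ziliotto's. Our six-state game is essentially that of Renault and Ziliotto, with two signals and a convenient choice of parameters.

The argument is as follows. Suppose that one player can hand over control at risk $r$, while every risk open to the opponent is much larger or much smaller than $r$. The opponent cannot take the large risks often without being absorbed, and the small ones are rarely on offer. Hence control changes hands far fewer than $1/r$ times in $1/r^2$ stages. Each turn costs the first player $O(1/r)$ stages on average, so that player wins at almost every stage. [The observation that a risky action cannot be repeated often is a familiar one; it is used, for instance, in Ziliotto (2016c).]

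Section 1 fixes the model. Section 2 proves the main theorem, and is by itself a complete refutation of both conjectures. Section 3 treats Ziliotto's own game and obtains his exact constants.

## 1. Repeated games with public signals

### 1.1. Framework

A *repeated game with symmetric information* consists of finite sets $K$ (states), $I$ and $J$ (actions) and $A$ (signals), together with a payoff $g:K\times I\times J\to\mathbb R$ and a transition $q:K\times I\times J\to\Delta(K\times A)$.

At each stage $m\ge1$ the players choose actions simultaneously, and Player 1 receives from Player 2 the corresponding payoff $g_m$. The next state and a signal are then drawn from $q$. The actions and the signal are announced, but the state is not. The *public history* is the list of past actions and signals. A strategy assigns a mixed action to each public history.

### 1.2. Values and their limits

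Let $k$ be an initial state known to both players. For $n\in\mathbb N^*$ and $\lambda\in(0,1)$, consider the games in which Player 1 maximizes, and Player 2 minimizes,
$$
\gamma_n:=\mathbb E\Big(\frac1n\sum_{m=1}^n g_m\Big)
\qquad\text{or}\qquad
\gamma_\lambda:=\mathbb E\Big(\sum_{m\ge1}\lambda(1-\lambda)^{m-1}g_m\Big).
$$
These games have values $v_n(k)$ and $v_\lambda(k)$ [Mertens, Sorin and Zamir (2015), Chapter IV]. We use only the fact that a bound guaranteed by a strategy of either player is a bound on the value.

The two players have the same information, so each of the two conjectures implies that $(v_n(k))$ and $(v_\lambda(k))$ converge.

## 2. A six-state game where neither $(v_\lambda)$ nor $(v_n)$ converges

We describe the game, prove two estimates, and deduce the theorem.

### 2.1. Presentation of the example

Let $\alpha_1,\alpha_2\in(0,1/2]$. The game $\Gamma(\alpha_1,\alpha_2)$ has actions $I=J=\{C,Q\}$ and signals $A=\{D,D'\}$. For each player $i$ there are three states: $U_i$ (unsafe), $S_i$ (safe) and $L_i$ (lost). The initial state is $U_2$.

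The payoff is $0$ in the states of index 1, and $1$ in the states of index 2. We say that Player $i$ *pays* at the stages where the state has index $i$. Each player thus wants to pay as seldom as possible.

In a state of index $i$, only the action of Player $i$ matters. The next state and the signal have the following law.

| State | Action $C$ | Action $Q$ |
|---|---|---|
| $U_i$ | $\alpha_i^2\cdot(U_i,D)+\alpha_i(1-\alpha_i)\cdot(S_i,D)+(1-\alpha_i)\cdot(U_i,D')$ | $(L_i,D')$ |
| $S_i$ | $\alpha_i\cdot(S_i,D)+(1-\alpha_i)\cdot(U_i,D')$ | $(U_j,D)$ |
| $L_i$ | $(L_i,D')$ | $(L_i,D')$ |

A *turn* of Player $i$ is a maximal interval of stages spent in nonabsorbing states of index $i$. A player *quits* by playing $Q$ during their own turn. A quit either starts a turn of the opponent or *fails*, in which case the quitter pays forever. The signal shows which of the two happened. Hence the public history determines whose turn it is and who pays: the players move in turn and observe the payoffs.

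During a turn we keep a public counter, the *run*. It is $0$ at the first stage of the turn. After the action $C$, it increases by one if the signal is $D$, and returns to $0$ if the signal is $D'$.

**Lemma 2.1.** *Fix any strategies, and consider a stage in a turn of Player $i$ at which the run is $\ell$. Conditionally on the public history and the current actions:*

*(a) if Player $i$ plays $C$, the signal is $D$ with probability $\alpha_i$;*

*(b) if Player $i$ plays $Q$, the quit fails with probability $\alpha_i^\ell$.*

**Proof.** Statement (a) holds in each of the states $U_i$ and $S_i$. For (b), we must show that the conditional probability of $U_i$ is $\alpha_i^\ell$. Actions are drawn as a function of the public history, so they carry no further information on the state. When the run is $0$, the state is $U_i$. If $U_i$ has probability $p$, then after $C$ and $D$ it has probability $p\alpha_i^2/\alpha_i=p\alpha_i$. ∎

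We call the probability in (b) the *risk* of the quit. The *threshold strategy* $\ell$ plays $C$ until the run equals $\ell$, and then quits.

### 2.2. Counting the turns

For the rest of this section, $\varepsilon$ is the inverse of an integer at least $2$, and
$$
\alpha_1:=\varepsilon^2,\qquad \alpha_2:=\varepsilon^3 .
$$
A number $r$ is *reserved for Player $i$* if it is a power of $\alpha_i$ but not of $\alpha_j$. Such a number satisfies $r\le\varepsilon$. For every $s\in\mathbb N$, $\varepsilon^{6s+2}$ is reserved for Player 1 and $\varepsilon^{6s+3}$ is reserved for Player 2.

**Lemma 2.2.** *Let $r$ be reserved for Player $i$, and let $n\in\mathbb N^*$. Under any strategies, the expected number of quits of Player $j$ in the first $n$ stages is at most $\varepsilon/r+\varepsilon rn$.*

**Proof.** The risk of a quit of Player $j$ is a power of $\varepsilon$ other than $r$. It is therefore at least $r/\varepsilon$ or at most $\varepsilon r$.

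Each quit of the first kind fails with conditional probability at least $r/\varepsilon$, and a play contains at most one failure. So the expected number of such quits is at most $\varepsilon/r$.

Let $\ell$ be the least integer with $\alpha_j^\ell\le\varepsilon r$. A quit of the second kind at stage $m$ requires that each of the $\ell$ preceding stages lie in a turn of Player $j$, with action $C$ and signal $D$. By Lemma 2.1(a), this has probability at most $\alpha_j^\ell\le\varepsilon r$. Summing over $m\le n$ gives the second term. ∎

**Lemma 2.3.** *Let $r=\alpha_i^\ell$ be reserved for Player $i$, and let Player $i$ use the threshold strategy $\ell$. Let $X_n$ be the number of stages among the first $n$ at which Player $i$ pays. For every strategy of Player $j$ and every $n\in\mathbb N^*$,*
$$
\mathbb E(X_n)\le\varepsilon\,(2/r+rn)^2. \tag{2.1}
$$

**Proof.** Consider independent trials with success probability $\alpha_i$, and let $w_t$ be the mean number of trials needed to get $t$ successes in a row. To get $t+1$ in a row, one gets $t$ in a row and makes one more trial, and this must be done $1/\alpha_i$ times on average. Hence $w_0=0$ and $w_{t+1}=(w_t+1)/\alpha_i$. By Lemma 2.1, given the public history at its start, a turn of Player $i$ therefore has mean length
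$$
w_\ell+1=1+\alpha_i^{-1}+\dots+\alpha_i^{-\ell}\le 2/r,
$$
and it ends in a failure with probability $r$.

To each turn of Player $i$ that starts by stage $n$, charge its whole length, plus $n$ if it ends in a failure. The total charge is at least $X_n$. Given the public history at the start of a turn, its expected charge is at most $2/r+rn$.

Every turn of Player $i$ starts at stage 1 or just after a quit of Player $j$. By Lemma 2.2 and $r\le\varepsilon$, the expected number of charged turns is at most
$$
1+\varepsilon/r+\varepsilon rn\le\varepsilon\,(2/r+rn).
$$
Multiplying the two bounds gives (2.1). ∎

### 2.3. Proof of the main theorem

**Theorem 2.4.** *In $\Gamma(\varepsilon^2,\varepsilon^3)$, for every $s\in\mathbb N$:*

- *if $\lambda=1/n=\varepsilon^{12s+4}$, then $v_\lambda(U_2)$ and $v_n(U_2)$ are at least $1-10\varepsilon$;*
- *if $\lambda=1/n=\varepsilon^{12s+6}$, then $v_\lambda(U_2)$ and $v_n(U_2)$ are at most $10\varepsilon$.*

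*In particular, for $\varepsilon<1/20$, neither $(v_\lambda)$ nor $(v_n)$ converges, and Conjectures 1 and 2 are false.*

**Proof.** Put $r:=\sqrt\lambda$. This number is reserved for Player $i$, with $i=1$ in the first case and $i=2$ in the second. Let Player $i$ use the strategy of Lemma 2.3, and let Player $j$ use any strategy. It suffices to show that, under both evaluations, the stages at which Player $i$ pays have expected total weight at most $10\varepsilon$.

In the $n$-stage game we have $n=r^{-2}$, and (2.1) gives $\mathbb E(X_n)/n\le9\varepsilon$.

For the discounted game, let $H$ be a random element of $\mathbb N^*$, independent of the play, with $\mathbb P(H\ge m)=(1-\lambda)^{m-1}$. Then $\mathbb E(H)=1/\lambda$ and $\mathbb E(H^2)\le2/\lambda^2$. Applying (2.1) to each value of $H$, we get
$$
\sum_{m\ge1}\lambda(1-\lambda)^{m-1}\,\mathbb P(i\text{ pays at stage }m)
=\lambda\,\mathbb E(X_H)
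\le\varepsilon\,\mathbb E\big((2+\lambda H)^2\big)\le\varepsilon\,(4+4+2).\qquad∎
$$

## 3. From six states to the original seven-state game

The estimates of Section 2 lose constant factors, which is harmless when $\varepsilon$ is small. In Ziliotto's game the oscillation is narrower, so we count exactly. This section does not use Sections 2.2 and 2.3.

### 3.1. Presentation of the game

The game $\Gamma$ is obtained from $\Gamma(1/2,1/2)$ by adding a state $T_2$ of index 2 and using the following rows for $U_2$ and $T_2$. The other rows are unchanged.

| State | Action $C$ | Action $Q$ |
|---|---|---|
| $U_2$ | $\frac12\cdot(T_2,D)+\frac12\cdot(U_2,D')$ | $(L_2,D')$ |
| $T_2$ | $\frac18\cdot(U_2,D)+\frac38\cdot(S_2,D)+\frac12\cdot(U_2,D')$ | $(L_2,D')$ |

In Ziliotto (2016a), the states $U_1,S_1,L_1,U_2,T_2,S_2,L_2$ are named $0^{++},0^+,0^*,1^{++},1^T,1^+,1^*$.

Turns, quits and runs are defined as before. During a turn, the signal after $C$ is $D$ with probability $1/2$ in every state. In a turn of Player 2, Bayes' rule gives probability $4^{-t}$ to $U_2$ at run $2t$, and probability $4^{-t}$ to $T_2$ at run $2t+1$. The remaining mass is on $S_2$. So the risks of quitting at run $\ell$ are
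$$
\rho_1(\ell)=2^{-\ell}\qquad\text{and}\qquad\rho_2(\ell)=4^{-\lfloor\ell/2\rfloor}.
$$

### 3.2. The cost of a quit

Fix $\lambda\in(0,1)$, put $\delta:=1-\lambda$, and define
$$
c_i(\ell):=\delta\rho_i(\ell)+\lambda\sum_{t=0}^{\ell}(2/\delta)^t,
\qquad c_i^*:=\min_{\ell\in\mathbb N}c_i(\ell)>0 .
$$
The minimum exists because $c_i(\ell)\to\infty$ as $\ell\to\infty$.

**Proposition 3.1.** *In $\Gamma$,*
$$
\Big|v_\lambda(U_2)-\frac{c_2^*}{c_1^*+c_2^*}\Big|\le c_1^*.
$$

**Proof.** Fix a pair of strategies, and put $P_1:=1-\gamma_\lambda$ and $P_2:=\gamma_\lambda$. For a given player $i$, let
$$
x_\ell:=\sum_{m\ge1}\delta^{m-1}\,\mathbb P(\text{stage $m$ is in a turn of $i$, with run }\ell),
$$
$$
y_\ell:=\sum_{m\ge1}\delta^{m-1}\,\mathbb P(\text{$i$ quits at stage $m$, with run }\ell),
\qquad N_i:=\sum_{\ell}y_\ell .
$$
Player $i$ pays during their own turns and after a failed quit of their own. Hence
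$$
P_i=\lambda\sum_\ell x_\ell+\delta\sum_\ell\rho_i(\ell)\,y_\ell. \tag{3.1}
$$
The run $\ell+1$ is reached only from the run $\ell$, through $C$ and $D$. Thus $x_{\ell+1}=(\delta/2)(x_\ell-y_\ell)$, that is, $x_\ell=y_\ell+(2/\delta)x_{\ell+1}$. Iterating gives
$$
x_\ell\ge\sum_{t\ge0}(2/\delta)^t\,y_{\ell+t},
$$
with equality if the runs of Player $i$ are bounded. Substituting in (3.1),
$$
P_i\ge\sum_\ell c_i(\ell)\,y_\ell\ge c_i^*N_i. \tag{3.2}
$$
Both inequalities are equalities if Player $i$ uses a threshold that minimizes $c_i$.

The quits of the two players alternate and the weights $\delta^{m-1}\le1$ decrease, so $|N_1-N_2|\le1$. With a minimizing threshold, and against any strategy, Player $i$ therefore obtains
$$
\frac{P_i}{c_i^*}=N_i\le N_j+1\le\frac{1-P_i}{c_j^*}+1,
\qquad\text{so that}\qquad
P_i\le\frac{c_i^*+c_1^*c_2^*}{c_1^*+c_2^*}\le\frac{c_i^*}{c_1^*+c_2^*}+c_1^* .
$$
The case $i=1$ bounds $v_\lambda(U_2)$ from below, and the case $i=2$ bounds it from above. ∎

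### 3.3. The two limit points

**Theorem 3.2** [Ziliotto (2016a)]. *Let $\lambda_s:=2^{-2s-1}$. In $\Gamma$, $v_{\lambda_s}(U_2)$ tends to $1/2$ along even $s$ and to $5/9$ along odd $s$. In particular, $(v_\lambda)$ has no limit as $\lambda\to0$.*

**Proof.** We have $c_2(\ell)=c_1(\ell)$ for even $\ell$, and $c_2(\ell)>c_2(\ell-1)$ for odd $\ell$. So $c_2^*$ is the minimum of $c_1$ over the even integers.

Take $\lambda=\lambda_s$ and put $\varphi(d):=2^d+2^{-d}$. Since $\lambda\sum_{t=0}^\ell2^t=2^{\ell-2s}-\lambda$, we have for all $\ell\in\mathbb N$
$$
\varphi(\ell-s)-2^{-s}\le2^s c_1(\ell)\le\delta^{-\ell}\varphi(\ell-s).
$$
Here $\varphi(0)=2$, and $\varphi(d)\ge\varphi(-1)=5/2$ for every integer $d\ne0$. Moreover, $\delta^{-s}\to1$ as $s\to\infty$.

Use the lower bound for all $\ell$, and the upper bound for $\ell\in\{s-1,s\}$. It follows that $2^sc_1^*\to2$, while $2^sc_2^*$ tends to $2$ along even $s$ and to $5/2$ along odd $s$. By Proposition 3.1, the corresponding limits of $v_{\lambda_s}(U_2)$ are
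$$
\frac{2}{2+2}=\frac12\qquad\text{and}\qquad\frac{5/2}{2+5/2}=\frac59.\qquad∎
$$
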